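# When a Constraint on the Outputs Forces Sparse Interaction Primitives in DNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren et al. (2024) derive the sparsity of Harsanyi interactions from conditions on one output score of a deep neural network (DNN). Their first condition is that the score has no interactions above a fixed order. We ask what this condition implies when it holds for several scores of the same network. Such scores usually obey a constraint; for example, class probabilities sum to one. We answer the question for every constraint definable in an o-minimal structure, which covers the standard operations of deep learning. On $n$ input variables, the largest possible number of non-zero interactions in a score grows as $n^{\kappa}$, where $\kappa$ is the largest degree of that score along a polynomial curve, of the permitted degrees, inside the constraint set. If there is no non-constant curve, the scores depend on a bounded number of variables. This extends the Nisan–Szegedy junta theorem from finite ranges to all such sets. In particular, for a classifier with at least three classes, bounded order of the log-odds of every class already forces exact sparsity, with a bound independent of $n$.

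## 1 Introduction

An interaction-based explanation writes the output of a DNN on all masked versions of a sample as a sum of AND patterns (Harsanyi, 1963; Li & Zhang, 2023). The explanation is useful when few patterns are needed. Ren et al. (2024) study this under three conditions: (i) interactions above order $M$ vanish, (ii) the average output grows as variables are unmasked, and (iii) it does not fall too quickly under masking. Their bound on the number of salient interactions has the form $\mathcal O(n^{p+\delta}/|\tau\eta|)$, where $p$ comes from condition (iii), $\tau$ is a salience threshold, and $\delta$ and the cancellation ratio $\eta$ depend on the network.

These conditions concern one scalar, which for classification is the log-odds of the true class. However, the stated reason for condition (i) is that very elaborate patterns are seldom learned. That reason applies just as well to the other classes, or to the probability itself. Therefore, we ask: ***how many interactions can a DNN encode if condition (i) holds for several of its scores at once?***

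The scores are linked, so their vector stays in a fixed set $X$ under every mask. There is one obvious way to encode many interactions inside $X$. If $X$ contains a piece of a polynomial curve, let each unmasked variable move the output one small step along it. We prove that **no other construction gives a higher growth rate**. Specifically:

1. Up to a constant factor, the maximum number of non-zero interactions in a score is $n^\kappa$, where the integer $\kappa$ is read off from the polynomial curves in $X$ (Theorem 1).
2. Several common constraints have $\kappa=0$, including the one satisfied by the log-odds of three or more classes. A bounded number of interactions then reproduces all $2^n$ masked outputs exactly (Theorem 2).
3. For bounded scores, the conclusion survives when high-order interactions are small but not zero (Theorem 3).

None of these results uses conditions (ii) and (iii) or a cancellation ratio.

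## 2 Related Work

• *Sparsity of interactions.* Li & Zhang (2023) observed sparse interactions in trained networks, and Ren et al. (2024) proposed the conditions above. A recent exhaustive benchmark reports dense Harsanyi interactions in language models (ExactLLM, 2026). It is therefore useful to know exactly which hypotheses force sparsity.

• *Juntas.* The closest earlier result is the theorem of Nisan & Szegedy (1994) that a $\{0,1\}$-valued function of degree $M$ depends on at most $M2^{M-1}$ variables. Chiarelli et al. (2020) improved the bound to $\mathcal O(2^M)$. Filmus (2023) treats arbitrary finite ranges on a slice of the cube; his proof also uses Ramsey's theorem, with univariate polynomials as the obstructions. Bounded real functions of low degree are close to juntas (Dinur et al., 2007) and have few large coefficients (Defant et al., 2019; Slote et al., 2026), but those bounds diverge as the error or threshold tends to zero. We obtain exact structure for continuous ranges. For finite ranges we do not improve the known constants.

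• *Dependence on the scale.* Additive and multiplicative notions of interaction differ (Darroch & Speed, 1983), and a nonlinear scale can create high-order interactions (Sailer & Harms, 2017). Gopalan et al. (2010) show that a Boolean function of many variables cannot have low degree in two different characteristics. Theorem 2(c) is a statement of this kind for real output scales.

## 3 Constrained scores of bounded order have sparse interactions

### 3.1 Overview of the setting

• **Definition.** Fix a sample $\boldsymbol x$ with variables $N=\{1,\dots,n\}$. Let $\boldsymbol x_S$ be the sample with the variables outside $S$ masked. We read $m$ scores $v_1,\dots,v_m$ from the DNN, and put $f_a(S)=v_a(\boldsymbol x_S)$ and $f=(f_1,\dots,f_m)$. The interaction of a non-empty set $T$ in the $a$-th score is

$$I_a(T)=\sum_{S\subseteq T}(-1)^{|T|-|S|}f_a(S).$$

Möbius inversion gives the universal matching property $f_a(S)=f_a(\emptyset)+\sum_{\emptyset\ne T\subseteq S}I_a(T)$. The *order* of $f_a$ is the largest $|T|$ with $I_a(T)\neq0$, and is $0$ for a constant.

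• **Tame constraints.** Fix an o-minimal expansion of the real field, and call its definable sets and maps *tame*. One such structure contains everything built from arithmetic, comparisons, $\exp$, $\log$, the Gaussian distribution function and projections (Wilkie, 1999). Thus the range of any fixed network head made of ReLU, GELU, softmax and normalization layers is tame.

• **Arcs.** Fix positive integers $d=(d_1,\dots,d_m)$ and let $M=\max_a d_a$. An *arc* of $X\subseteq\mathbb R^m$ is a polynomial map $\gamma:\mathbb R\to\mathbb R^m$ with $\deg\gamma_a\le d_a$ for all $a$, such that $\gamma(t)\in X$ on some non-empty open interval. Constant maps are allowed and have degree $0$. Define

$$\kappa_a=\max\{\deg\gamma_a:\ \gamma\text{ is an arc of }X\}.$$

### 3.2 Proving the growth rate of the number of interactions

**Assumption 1** (Bounded order). *Each $f_a$ has order at most $d_a$.*

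This is Assumption 1-$\alpha$ of Ren et al. (2024), imposed on each score.

**Assumption 2** (Constraint). *$f(S)\in X$ for every $S\subseteq N$, where $X\subseteq\mathbb R^m$ is a fixed non-empty tame set.*

In the examples below, Assumption 2 holds automatically. We do not require $X$ to be bounded, closed or smooth.

**Theorem 1** (Proven in Appendix B.1). *There is a constant $J=J(X,d)$ with the following property. For every $n$ and every $f$ satisfying Assumptions 1 and 2, there is a set $H\subseteq N$ with $|H|\le J$ such that, for every $a$,*

$$I_a(T)=0\quad\text{whenever}\quad |T\setminus H|>\kappa_a. \tag{1}$$

*Hence $f_a$ has at most $2^J(n+1)^{\kappa_a}$ non-zero interactions. Conversely, if $\kappa_a\geq1$, then for every $n$ some such $f$ has at least $\binom n{\kappa_a}$ non-zero interactions in $f_a$.*

The theorem leaves two cases.

• **Case 1: $X$ has no non-constant arc.** Then $f$ depends on at most $J$ variables, and we call $X$ *rigid* for $d$. For $X=\{0,1\}$, this is the qualitative Nisan–Szegedy theorem.

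• **Case 2: $X$ has a non-constant arc.** Then the count can grow, and its exponent is an integer. For example, take a regression residual and its square, both of order at most $M$. Here $X$ is a parabola, and the residual has $\Theta(n^{\lfloor M/2\rfloor})$ non-zero interactions in the worst case.

**Idea of the proof.** Suppose that a score has many disjoint interactions of its top order $\ell>\kappa_a$. We arrange the masks into a large grid of points in $X$. Tameness lets us replace the directions of this grid, one at a time, by infinitesimal directions. The absence of a suitable arc then yields a sum of squares that vanishes in these infinitesimals. Ramsey's theorem finds a coefficient of this sum in which no cancellation is possible, which is a contradiction.

**Theorem 2** (Proven in Appendix B.2). *In each of the following cases, the constraint set is rigid for every $d$. Thus Assumption 1 alone implies that the scores depend on a number of variables bounded independently of $n$.*

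*(a) The scores are the log-odds $\log\frac{p_c}{1-p_c}$ of all classes of a classifier with $C\ge3$ classes.*

*(b) The scores are the log-probabilities of all classes.*

*(c) The scores are $v$ and $\varphi(v)$, where $\varphi$ is tame and is not an algebraic function on any interval.*

*(d) The scores are the coordinates of a unit vector in $\mathbb R^m$.*

Part (c) covers any two of the probability, log-probability and log-odds of a single class.

In practice, high-order interactions are only approximately zero. The next theorem allows this, with the same $J$ as before.

**Theorem 3** (Proven in Appendix B.3). *Let $K\subseteq X$ be compact. For every $\tau>0$ there is $\zeta>0$, independent of $n$, with the following property. Suppose that $f$ takes values in $K$, and that $|I_a(T)|\le\zeta$ whenever $|T|>d_a$. Then there is a set $H$ with $|H|\le J$ such that*

$$|I_a(T)|<\tau\quad\text{whenever}\quad|T\setminus H|>\kappa_a.$$

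*If $K$ is subanalytic, one can take $\zeta=c\tau^{\theta}$ for $\tau\le1$, with constants $c,\theta>0$ independent of $n$ and $\tau$.*

For a classifier with at least three classes and bounded log-odds, each class therefore has at most $2^J$ salient interactions. The threshold affects the tolerance $\zeta$, but not this count.

### 3.3 When does a constraint fail to give sparsity?

**Scenario 1.** With two classes, the log-odds satisfy $v_2=-v_1$. This is a line, so the second score adds no restriction. The same holds for a score and its ReLU, whose graph contains half-lines.

**Scenario 2.** Tameness is needed. The set $X=\mathbb Z$ has no non-constant arc, yet $f(S)=|S|$ has order one and uses every variable.

**Scenario 3.** The constant $J$ can be large. Suppose $X$ is rigid, has at least two points, and all $d_a=M$. Take a complete decision tree of depth $M$ on distinct variables, and label sibling leaves with two different points of $X$. This shows that $J\ge2^M-1$. The constant also grows with the number of classes, since each pair of classes can exchange probabilities according to its own variable.

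**Scenario 4.** The tolerance in Theorem 3 must shrink with $\tau$. Let $v(\boldsymbol x_S)=\tau|S|$ with $n=\lfloor1/\tau\rfloor$, and let $\sigma$ be the sigmoid. All $n$ singletons are salient in $v$. Cauchy's estimate $|\sigma^{(k)}|=\mathcal O(k!\,2^{-k})$ shows that all interactions of $\sigma(v)$ above order $M$ are $\mathcal O(\tau^{M+1})$.

## 4 Significance of the growth rate

• Theorem 1 reduces a question about all networks and all input sizes to a question about polynomials in one variable. In the rigid case, sparsity and universal matching hold together with no approximation error.

• Theorem 2(a) also shows how strong the bounded-order condition is. If the prediction of a three-class model depends on more than $J$ variables of a sample, then the log-odds of some class has an interaction above order $M$. Thus the condition cannot be a general property of all scores of a trained network that uses many variables.

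• Even the log-odds of a single class $y$ can be restrictive. Suppose that this score $v_y$ and the raw logits $z_c$ all have bounded order. The functions $z_c-z_y+v_y$, for $c\ne y$, are the log-probabilities of the other classes conditioned on the label not being $y$. By Theorem 2(b), the differences between their logits depend on a bounded number of variables.

## 5 Conclusion, discussions, and future challenges

We determined the growth rate of the number of interactions in bounded-order scores under any tame constraint. The rate is governed by the polynomial curves in the constraint set.

The proof uses Ramsey's theorem and uniform finiteness, and gives no explicit value of $J$. The results concern large $n$ at fixed $M$, so they do not explain measurements made with $n=10$ and $M=9$. The main remaining problem is quantitative: is $J=2^{\mathcal O(M)}$ for the log-odds of three classes, as it is for Boolean outputs?

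## Appendix A: Known results used in the proofs

**(F1) Tame geometry** (van den Dries, 1998).

- An infinite tame subset of $\mathbb R$ contains an interval.
- Among the fibres of a tame set, the finite ones have bounded size.
- A tame surjection has a tame section.
- For each finite $s$, a tame map on an open subset of $\mathbb R^r$ is $C^s$ outside a closed tame set of dimension less than $r$.
- Finitely many tame sets admit a common finite decomposition into $C^s$ cells. After permuting coordinates, each cell is a point or the graph of a tame map over an open set.
- For non-empty tame $B$, we have $\dim(\overline B\setminus B)<\dim B$.

**(F2) Ramsey's theorem** (Graham et al., 1990). Fix the number of colours. If the subsets of size at most $\Delta$ of a large enough set are coloured, there is a subset of any prescribed size on whose subsets the colour depends only on the size. Also, for fixed $k,A$ and large enough $A'$, every colouring of $[A']^k$ is constant on a product of $k$ sets of size $A$.

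**(F3) Anti-concentration** (Meka et al., 2016, Theorem 1.6). Suppose a multilinear polynomial of degree $\ell\ge1$ in independent uniform bits has $s$ disjoint monomials of degree $\ell$. Then it vanishes with probability at most $\rho_\ell(s)$, where $\rho_\ell(s)\to0$ as $s\to\infty$.

**(F4) Real Nullstellensatz with uniform bounds** (Lombardi et al., 2020, Theorem 1.4.3). Suppose a real polynomial $h$ vanishes on the common real zeros of $\Psi_1,\dots,\Psi_s$. Then $h^{2R}+\sum_{i=1}^E S_i^2$ lies in the ideal $(\Psi_1,\dots,\Psi_s)$, for some $R\le E$ and real polynomials $S_i$ of degree at most $E$. Here $E$ depends only on $s$, the degrees and the number of variables. (The bound on the number of squares follows from the degree bound by diagonalizing the Gram matrix.)

**(F5) Łojasiewicz inequalities.** Let $\Psi$ be a polynomial map on $\mathbb R^\nu$ of degree at most $D$ with $\Psi(0)=0$. Then $\operatorname{dist}(c,\Psi^{-1}(0))^\theta\le\Lambda|\Psi(c)|$ for $|c|\le1$, with a finite $\Lambda$ and a positive integer $\theta$ that depends only on $\nu$ and $D$ (Kurdyka & Spodzieja, 2014). Next, let $\alpha,\beta\ge0$ be continuous subanalytic functions on a compact subanalytic set, with $\beta=0$ wherever $\alpha=0$. Then $\alpha\ge c\beta^{\theta}$ for some $c>0$ and $\theta\ge1$ (Bierstone & Milman, 1988).

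## Appendix B: Proof of theorems

### B.1 Proof of Theorem 1

We first prove five lemmas. Throughout them, fix a coordinate $a$ and an integer $1\le\ell\le d_a$.

We call the factors of a product of finite sets its *slots*. A real function on the product has *order at most $e$* if it is a sum of functions of at most $e$ slots each. For $e<0$, this means that the function is zero.

To form a *mixed difference* in a set $L$ of slots, choose two distinct values in each slot of $L$ and one value in each other slot, and take the alternating sum over the $2^{|L|}$ resulting points. For $L=\emptyset$, this is a value of the function.

For $k\ge\ell$ and $A\ge2$, a *$(k,A)$-grid* in $X$ is a map $g:[A]^k\to X$ such that each $g_b$ has order at most $d_b$, and every mixed difference of $g_a$ in $\ell$ slots is non-zero. Restricting to a smaller product, or fixing slots while keeping at least $\ell$, preserves these properties.

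**Lemma 1.** *For all $k,A$ there is $s$ with the following property. Suppose $f$ satisfies Assumptions 1 and 2, and $f_a$ has order exactly $\ell$ and $s$ disjoint non-zero interactions of order $\ell$. Then $X$ contains a $(k,A)$-grid.*

*Proof.* Take $s=s_0\binom k\ell$. Give $s_0$ of the disjoint sets to each $\ell$-subset $L\subseteq[k]$, and place the $\ell$ variables of each such set in the $\ell$ different slots of $L$. Mask all other variables.

In each slot, draw $A$ independent uniformly random subsets of its variables. Let $g(\alpha_1,\dots,\alpha_k)$ be the value of $f$ on the union of the selected subsets. An interaction of order at most $d_b$ meets at most $d_b$ slots, so $g_b$ has order at most $d_b$.

Since $f_a$ has order $\ell$, a mixed difference of $g_a$ in $L$ equals

$$\sum_T I_a(T)\prod_{i\in T}(\xi_i-\xi_i').$$

Here $T$ runs over the sets with exactly one variable in each slot of $L$ and no others. The bits $\xi_i,\xi_i'$ are the independent indicators of the two chosen subsets. This polynomial has $s_0$ disjoint monomials of degree $\ell$. The number of mixed differences depends only on $k$ and $A$, so (F3) and a union bound finish the proof for large $s_0$. ∎

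In Lemmas 2–4, $X$ is the graph of a tame map $\phi:\Omega\to\mathbb R^{m-r}$, where $\Omega\subseteq\mathbb R^r$ is open. Thus $X=\{F=0\}$, where $F(y',y'')=y''-\phi(y')$.

Let $\mathcal Z_j=\mathbb R[\epsilon_1,\dots,\epsilon_j]/(\epsilon_1^2,\dots,\epsilon_j^2)$. For $Y\in\mathcal Z_j^m$, write $Y_{b,T}$ for the coefficient of $\epsilon^T=\prod_{i\in T}\epsilon_i$ in the $b$-th coordinate. Suppose $\phi$ is $C^k$ and $j\le k$. If the constant term of $Y$ lies in the domain of $F$, define $F(Y)$ by Taylor expansion at that term. The expansion is finite by nilpotency.

Let $X_j$ be the tame set of all such $Y$ with $F(Y)=0$, so that $X_0=X$. For $j<k$ and $\dot Y\in\mathcal Z_j^m$, we have

$$F(Y+\epsilon_{j+1}\dot Y)=F(Y)+\epsilon_{j+1}\sum_b(\partial_bF)(Y)\,\dot Y_b. \tag{2}$$

The last sum is the derivative of $Y\mapsto F(Y)$ in the direction $\dot Y$. Call $Y\in X_k$ *full* if $Y_{b,T}=0$ whenever $|T|>d_b$, and $Y_{a,L}\ne0$ for every $\ell$-subset $L\subseteq[k]$.

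**Lemma 2.** *Let $\phi$ be $C^k$, with $k\ge\ell$. There is $A$ such that, if $X$ contains a $(k,A)$-grid, then $X_k$ contains a full point.*

*Proof.* We will choose sizes $A_k,A_{k-1},\dots,A_1\ge2$, in this order, and let $A$ be their maximum. For $j=0,\dots,k$ we construct

$$g^{(j)}:[A_{j+1}]\times\dots\times[A_k]\to X_j$$

with two properties:

- **(i)** Each $g^{(j)}_{b,T}$ has order at most $d_b-|T|$.
- **(ii)** For every $\ell$-subset $L\subseteq[k]$, all mixed differences of $g^{(j)}_{a,L\cap[j]}$ in the slots $L\setminus[j]$ are non-zero.

The grid gives $g^{(0)}$, and $g^{(k)}$ is a full point.

Suppose $g^{(j)}$ is given. Put $G=[A_{j+2}]\times\dots\times[A_k]$, and let $h_\alpha=g^{(j)}(\alpha,\cdot)$ for $\alpha\in[A_{j+1}]$. Let $\mathcal V$ be the linear space of maps $\dot h:G\to\mathcal Z_j^m$ for which each $\dot h_{b,T}$ has order at most $d_b-|T|-1$. In a difference $h_\alpha-h_1$, the summands that do not involve slot $j+1$ cancel, and the others lose one slot. Hence every $h_\alpha$ belongs to

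$$\mathcal Y=\{h\in h_1+\mathcal V:\ h(G)\subseteq X_j\}.$$

For $h\in\mathcal Y$, let

$$\mathcal T_h=\{\dot h\in\mathcal V:\ (h+\epsilon_{j+1}\dot h)(G)\subseteq X_{j+1}\}.$$

By (2), this is a linear space, and it contains the velocity at $h$ of every $C^1$ curve in $\mathcal Y$ through $h$.

Let $\Pi$ be the finite set of linear functionals that send $h$ to a mixed difference of $h_{a,L\cap[j]}$ in the slots $L\setminus[j+1]$, where $L$ ranges over the $\ell$-subsets containing $j+1$. By (ii), for each $\pi\in\Pi$ the numbers $\pi(h_\alpha)$ are pairwise distinct. Put

$$\mathcal Y_\pi=\{h\in\mathcal Y:\ \pi\text{ vanishes on }\mathcal T_h\}.$$

We claim that $\pi(\mathcal Y_\pi)$ is finite. Otherwise it contains an interval. By (F1), on a smaller interval there is a $C^1$ curve $h(t)\in\mathcal Y_\pi$ with $\pi(h(t))=t$. Its velocity lies in $\mathcal T_{h(t)}$ and has $\pi$-value $1$, a contradiction.

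These finite sets form a tame family with parameter $h_1$. By (F1), their sizes are at most some $u$, which depends on $A_{j+2},\dots,A_k$ but not on $h_1$ or $A_{j+1}$. Choose $A_{j+1}>u|\Pi|+1$. Then some $h_\alpha$ lies outside every $\mathcal Y_\pi$.

A real vector space is not a finite union of proper subspaces. So some $\dot h\in\mathcal T_{h_\alpha}$ has $\pi(\dot h)\ne0$ for all $\pi\in\Pi$. Set $g^{(j+1)}=h_\alpha+\epsilon_{j+1}\dot h$. Property (i) follows from the definition of $\mathcal V$. Property (ii) is inherited when $j+1\notin L$, and follows from the choice of $\dot h$ when $j+1\in L$. ∎

Next, we describe contact between $X$ and a polynomial curve. For $z\in\Omega$ and $c=(c_{b,i})_{1\le i\le d_b}\in\mathbb R^\nu$, where $\nu=\sum_bd_b$, put

$$\gamma_{z,c}(t)=(z,\phi(z))+\Big(\sum_{i=1}^{d_b}c_{b,i}t^i\Big)_{b\le m}.$$

If $\phi$ is $C^q$ near $z$, let $\Phi_q(z,c)$ be the $q$-th Taylor coefficient of $F(\gamma_{z,c}(t))$ at $t=0$. Its coordinates are polynomials in $c$ of degree at most $q$. They are homogeneous of weight $q$ when $c_{b,i}$ is given weight $i$. Consider the system

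$$\Phi_1(z,c)=\dots=\Phi_D(z,c)=0,\qquad c_{a,\ell}\ne0. \tag{3}$$

**Lemma 3.** *Suppose every arc of $X$ has $\deg\gamma_a<\ell$. Then there are $D$ and a tame set $B$ with $\dim B<r$ such that, for all $z\in\Omega\setminus B$, the map $\phi$ is $C^D$ near $z$ and (3) has no real solution $c$.*

*Proof.* Let $Z_D$ be the set of pairs $(z,c)$ such that $\phi$ is $C^D$ near $z$, $|c|<1$, and (3) holds. By homogeneity, the condition $|c|<1$ does not affect solvability.

Let $e_D$ be the minimum of $\dim\big(Z_D\setminus(B\times\mathbb R^\nu)\big)$ over tame sets $B$ with $\dim B<r$. If $e_D=-\infty$ for some $D$, we are done by (F1). Otherwise the non-increasing sequence $e_D$ equals a constant $e\ge0$ for all $D\ge D_0$, where $D_0\ge1$.

Let $V_z$ be the set of real zeros of $\Psi_z=(\Phi_1(z,\cdot),\dots,\Phi_{D_0}(z,\cdot))$. By (F5), one exponent $\theta$ satisfies

$$\operatorname{dist}(c,V_z)^\theta\le\Lambda(z)\,|\Psi_z(c)|\qquad(|c|\le1) \tag{4}$$

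for all $z$ near which $\phi$ is $C^{D_0}$. The least admissible $\Lambda(z)\ge0$ is a tame function. Put $D=D_0+2\theta$.

Remove from $\Omega$ a closed tame set of lower dimension, so that $\phi$ is $C^D$, $\Lambda$ is continuous, and $\dim Z_{D_0}=e$ over what remains. There, $Z_D\subseteq Z_{D_0}$ also has dimension $e$. Take a $C^2$ cell decomposition of both sets, choose an $e$-dimensional cell in $Z_D$, and delete the closures of the other cells of $Z_{D_0}$. This leaves a non-empty $C^2$ manifold $\mathcal W\subseteq Z_D$ that is relatively open in $Z_{D_0}$.

For $w=(z,c)\in\mathcal W$, define $w(t)=(z(t),c(t))$ by re-expanding $\gamma_w$ at time $t$. That is, $z(t)$ consists of the first $r$ coordinates of $\gamma_w(t)$, and $c(t)$ consists of the non-constant Taylor coefficients of $\gamma_w$ at $t$. This is the flow of the linear vector field

$$\dot z_b=c_{b,1},\qquad\dot c_{b,i}=(i+1)c_{b,i+1},\qquad\text{where }c_{b,d_b+1}=0.$$

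Let $\psi(t)=F(\gamma_w(t))$. Since $w\in Z_D$, the function $\psi$ and its first $D$ derivatives vanish at $0$. Moreover $F(\gamma_{w(t)}(s))=\psi(t+s)-\psi(t)$. Therefore

$$\Phi_q(w(t))=\psi^{(q)}(t)/q!=\mathcal O(t^{2\theta})\qquad(1\le q\le D_0).$$

By (4), $c(t)$ is within $\mathcal O(t^2)$ of a point $\tilde c(t)\in V_{z(t)}$. For small $t$, the pair $(z(t),\tilde c(t))$ lies in $Z_{D_0}$ and is close to $w$, so it lies in $\mathcal W$. Thus $\operatorname{dist}(w(t),\mathcal W)=\mathcal O(t^2)$.

The vector field is therefore tangent to $\mathcal W$ at every point. By uniqueness of integral curves, $w(t)\in\mathcal W$ for small $t$. Hence $\psi'(t)=\Phi_1(w(t))=0$, and $\psi$ vanishes near $0$. So $\gamma_w$ is an arc with $c_{a,\ell}\ne0$, contrary to the hypothesis. ∎

**Lemma 4.** *For every $D$ there is $k\ge\max(D,\ell)$, depending only on $D$, $m$ and $d$, with the following property. If $\phi$ is $C^k$ and (3) has no real solution for any $z\in\Omega$, then $X_k$ has no full point.*

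*Proof.* Suppose $Y$ is a full point, with constant term $(z,\phi(z))$. Let $U_{b,i}$ be the part of $Y_b$ of degree $i$ in the $\epsilon$'s. For $q\le D$, the degree-$q$ part of $F(Y)$ is $\Phi_q(z,U)$. Hence $\Phi_q(z,U)=0$.

By (F4), the ideal generated by the coordinates of $\Phi_1(z,\cdot),\dots,\Phi_D(z,\cdot)$ contains a polynomial

$$c_{a,\ell}^{2R}+\sum_{i=1}^ES_i(c)^2,$$

where $R\le E$, $\deg S_i\le E$, and $E$ depends only on $D$, $m$ and $d$. Substitute $c=U$, and put $P_0=U_{a,\ell}^R$ and $P_i=S_i(U)$. We obtain

$$\sum_{i=0}^EP_i^2=0\quad\text{in }\mathcal Z_k. \tag{5}$$

Each $P_i$ has degree at most $\Delta=EM$.

Colour each $T\subseteq[k]$ with $|T|\le\Delta$ by the signs, in $\{-,0,+\}$, of the coefficients of $\epsilon^T$ in $U_{a,\ell},P_0,\dots,P_E$. If $k$ is large in terms of $E$ and $M$, then (F2) gives a set $Q$ of size $2\Delta$ on whose subsets the colour depends only on the size.

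On $Q$, the degree-$\ell$ coefficients of $U_{a,\ell}$ are non-zero and have one sign. So $P_0$ has non-zero coefficients on the $\ell R$-subsets of $Q$. Let $q\le\Delta$ be the least size at which some $P_i$ has a non-zero coefficient on subsets of $Q$, and choose $S\subseteq Q$ with $|S|=2q$. By minimality of $q$, the coefficient of $\epsilon^S$ on the left side of (5) is

$$\sum_{i=0}^E\ \sum_{T\subseteq S,\ |T|=q}P_{i,T}\,P_{i,S\setminus T}.$$

The two factors in each term have the same sign, and some term is non-zero. The sum is therefore positive, contradicting (5). ∎

**Lemma 5.** *Let $X$ be any tame set whose arcs all have $\deg\gamma_a<\ell$. Then there are $k,A$ such that $X$ contains no $(k,A)$-grid.*

*Proof.* The hypothesis passes to tame subsets. The conclusion passes to finite unions: colour each point of a large grid by a set containing its value, and apply the product form of (F2).

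We use induction on $\dim X$. By cell decomposition, we may assume that $X$ is a point or a graph over an open set $\Omega\subseteq\mathbb R^r$ with $r\ge1$. A point contains no grid, since all mixed differences would vanish.

For a graph, take $D$ and $B$ from Lemma 3, and then $k$ from Lemma 4. Enlarge $B$ to a closed tame set of dimension less than $r$ outside which $\phi$ is $C^k$. By Lemmas 2 and 4, the graph over $\Omega\setminus B$ contains no $(k,A)$-grid for some $A$. The graph over $\Omega\cap B$ has lower dimension, so the induction hypothesis applies to it. ∎

**Proof of Theorem 1.** Fixing variables as present or masked preserves Assumptions 1 and 2. By Lemmas 1 and 5, there is therefore $s=s(X,d)$ with the following property. If a restriction of $f_a$ has order $\ell>\kappa_a$, then it has fewer than $s$ disjoint non-zero interactions of order $\ell$.

We now use the decision-tree argument of Nisan and Smolensky (see Buhrman & de Wolf, 2002). While the current order $\ell$ exceeds $\kappa_a$, query all variables in a maximal disjoint family of non-zero interactions of order $\ell$. This takes at most $sM$ queries. Every non-zero interaction of order $\ell$ contains a queried variable, so the order drops on each branch. We obtain a tree of depth at most $sM^2$, at whose leaves $f_a$ has order at most $\kappa_a$.

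Let $H$ contain all variables queried in these $m$ trees, so that $|H|\le J:=m2^{sM^2}$. After any assignment to $H$, the score $f_a$ has order at most $\kappa_a$. If $T\not\subseteq H$, then $I_a(T)$ is an alternating sum of the interactions of $T\setminus H$ in such restrictions. This proves (1). The count follows from $\sum_{i\le\kappa_a}\binom ni\le(n+1)^{\kappa_a}$.

For the converse, take an arc with $\deg\gamma_a=\kappa_a$, and set $f(S)=\gamma(t_0+\lambda|S|)$. Choose $t_0$ and $\lambda>0$ so that all $n+1$ parameters lie in an interval that $\gamma$ maps into $X$. Both assumptions hold. Every interaction of order $\kappa_a$ in $f_a$ equals $\kappa_a!\,\lambda^{\kappa_a}$ times the leading coefficient of $\gamma_a$, so it is non-zero. ∎

### B.2 Proof of Theorem 2

All four constraint sets are tame, so it suffices to show that their arcs are constant. In (a), (b) and (d), an identity that holds on an interval holds on $\mathbb R$ by analyticity. All limits below are as $t\to+\infty$.

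**(a)** Let $p_c(t)=\sigma(\gamma_c(t))$, with $\sum_cp_c(t)=1$, and suppose $\gamma$ is not constant. Each non-constant $p_c$ is positive and tends to $0$ or $1$. The constant ones therefore have a sum that is both an integer and less than $1$, so there are none. Hence exactly one coordinate tends to $1$, say $p_1$, and the others tend to $0$. Put

$$w=e^{-\gamma_1}=\sum_{c\ge2}\frac{p_c}{p_1},\qquad w_c=e^{\gamma_c}=\frac{p_c}{1-p_c}\quad(c\ge2).$$

Since $C\ge3$, we have $p_1<1-p_c$ for each $c\ge2$. Both sides tend to $1$, so

$$w>\sum_{c\ge2}w_c\qquad\text{and}\qquad w\Big/\sum_{c\ge2}w_c\to1.$$

Relabel so that $\gamma_2\ge\gamma_c$ for all $c\ge2$ and large $t$. Each $w_c/w_2$ is the exponential of a polynomial that is eventually non-positive, so it is constant or tends to $0$. Let $\lambda\ge1$ be the sum of the constant ratios.

Then $w/w_2\to\lambda$. This ratio is also the exponential of a polynomial, so it equals $\lambda$ identically. It follows that $w=\lambda w_2\le\sum_{c\ge2}w_c$, a contradiction.

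**(b)** If $\sum_ce^{\gamma_c}=1$, then every $\gamma_c$ is non-positive, and the non-constant ones tend to $-\infty$. Hence the constant terms already sum to $1$. All terms are positive, so there are no others.

**(c)** If $\gamma_1$ is constant, then so is $\gamma_2=\varphi(\gamma_1)$. Otherwise, the image of $\gamma_1$ on the given interval contains an interval. Two polynomials in one variable are algebraically dependent, so $\varphi$ would be algebraic there.

**(d)** The highest-degree terms of $\sum_b\gamma_b^2$ cannot cancel. Thus $\sum_b\gamma_b^2=1$ forces every $\gamma_b$ to be constant. ∎

### B.3 Proof of Theorem 3

We first reduce to a bounded number of variables. Say that a pair $(a,T)$ *violates* $H$ if $|I_a(T)|\ge\tau$ and $|T\setminus H|>\kappa_a$. Take $\zeta<\tau$, so that every violating pair has $|T|\le M$. Suppose that every $H$ with $|H|\le J$ is violated.

Build a tree of sets with root $\emptyset$. At each node $H'$, select a pair $(a,T)$ violating $H'$. If $|H'|<J$, give the node the children $H'\cup\{i\}$ for $i\in T\setminus H'$. The selected pairs involve at most $n_0=(J+1)M^{J+1}$ variables.

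Every $H$ with $|H|\le J$ is violated by a selected pair. To see this, start at the root and move through nodes $H'\subseteq H$. If the pair at $H'$ does not violate $H$, then its set $T$ meets $H\setminus H'$, so we can descend to a child contained in $H$. The descent cannot continue beyond depth $|H|$.

Mask all variables outside the selected pairs, and add dummy variables until there are exactly $n_0$. This preserves the selected interactions and the bound on high-order interactions. On the compact space of maps $2^{[n_0]}\to K$, define

$$\alpha(f)=\max_{a,\ |T|>d_a}|I_a(T)|,\qquad\beta(f)=\min_{|H|\le J}\ \max_{a,\ |T\setminus H|>\kappa_a}|I_a(T)|,$$

where an empty maximum is $0$. Our reduced map has $\alpha\le\zeta$ and $\beta\ge\tau$.

Both functions are continuous, and Theorem 1 shows that $\alpha=0$ implies $\beta=0$. Hence $\alpha$ is bounded below by a positive constant on the compact set $\{\beta\ge\tau\}$. This constant does not depend on $n$, and any smaller $\zeta$ gives a contradiction.

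If $K$ is subanalytic, then (F5) gives $\alpha\ge c_0\beta^\theta$ with $\theta\ge1$. For $\tau\le1$, we may then take $\zeta=\frac12\min(c_0,1)\,\tau^\theta$. ∎
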